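# Selecting the entire weight matrix of Network Lasso by the $C_p$ criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Lasso fits a regression with $k_L$ coefficients at each of $m$ vertices and links the fits through up to $m(m-1)/2$ weights. We ask whether all of these weights can be selected from the data. The errors are Gaussian, the design has full column rank, and $\kappa$ is the condition number of its Gram matrix after the common covariates are removed. We prove that, whatever the true coefficients are, the weights minimizing the $C_p$ criterion with generalized degrees of freedom predict nearly as well as the best weights chosen in hindsight. The remainder in the oracle inequality is of order $\kappa m\log m$, apart from a doubly logarithmic term and the cost of estimating the variance. For $m\to\infty$ and $k_L\le\sqrt m$, the worst-case excess risk is negligible relative to the risk of least squares if $k_L/(\kappa\log m)\to\infty$, and otherwise no estimator has this property. We also bound the bias of the fixed-weight degrees of freedom for every data-dependent choice of weights. The key step uses optimal transport to bound the statistical dimension of a cone containing all Laplacian transforms of the true coefficients.

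## 1 Introduction

This paper concerns the choice of weights in Network Lasso (Hallac *et al.* [10]). At each of $m\ge2$ vertices we observe

$$y_j=X_j\beta_j^*+Z_j\gamma^*+\varepsilon_j\qquad(j=1,\dots,m),\tag{1}$$

where $X_j$ is $n_j\times k_L$, $Z_j$ is $n_j\times k_G$, and $n_j>k_L$. Write $k=k_L$, $p=mk$, $n=\sum_jn_j$ and $X=X_1\oplus\dots\oplus X_m$, and let $y,Z,\varepsilon,\beta^*$ be the stacked quantities. Throughout, $\varepsilon\sim N_n(0,\sigma^2I_n)$, the matrix $(X,Z)$ has full column rank, and $N=n-p-k_G\ge1$. We put $\mu=E[y]$. A prime denotes transposition.

Network Lasso minimizes

$$\frac12\|y-X\beta-Z\gamma\|^2+\sum_{j<\ell}w_{j\ell}\|\beta_j-\beta_\ell\|.\tag{2}$$

The usual tuning parameter $\lambda$ is absorbed into $W=(w_{j\ell})$. This matrix ranges over the set $\mathcal W$ of all symmetric non-negative matrices with zero diagonal, and prescribing a graph amounts to taking a subset of $\mathcal W$. We denote the fitted vector by $\hat y_W$.

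Kirishima *et al.* [11] computed the divergence of $\hat y_W$, which estimates the generalized degrees of freedom (Efron [8]). Let $\nu(W)$ be their formula with the weights treated as constants. It is recalled in (5) below. With $s^2$ the residual mean square of least squares, the criterion is

$$C_p(W)=\frac{\|y-\hat y_W\|^2}{s^2}+2\nu(W).\tag{3}$$

They also derived a correction for weights that are differentiable functions of $y$. They then studied selection by simulation within the two-parameter family of adaptive Lasso weights. The simulations showed a clear gain from using $\nu$ in place of the number of distinct coefficients, and little further gain from the correction when $k$ is large. Related formulas are due to Tan and Witten [18], Vaiter *et al.* [19] and Bernardi *et al.* [5].

The underlying problem is to choose $W$ itself. Minimizing (3) over all of $\mathcal W$ appears hopeless, since the number of weights can far exceed $n$. We show that it succeeds, and we determine when.

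Let $P_Z$ be the projection onto the column space of $Z$, and define

$$A=X'(I_n-P_Z)X,\qquad \kappa=\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)},\qquad \Lambda=m\log\{m\log(e\kappa k)\}.$$

Note that $\Lambda\le 2m\log m$ whenever $\kappa k\le e^{m-1}$. We measure prediction error by

$$\mathcal L(W)=\sigma^{-2}\|(I_n-P_Z)(\hat y_W-\mu)\|^2 .$$

The full loss $\sigma^{-2}\|\hat y_W-\mu\|^2$ exceeds this by $\sigma^{-2}\|P_Z\varepsilon\|^2$, which does not depend on $W$. Our main result is that a minimizer $\hat W$ of (3) satisfies

$$\sqrt{\mathcal L(\hat W)}\le\inf_{W\in\mathcal W}\sqrt{\mathcal L(W)}+C\rho,\qquad E[\rho^2]\le C\Big(\kappa\Lambda+\frac pN\Big).\tag{4}$$

Here and below, $C$ is an absolute constant that may change between occurrences. Nothing is assumed about $\beta^*$. It need not be clustered, smooth or bounded, and its size does not enter (4). We also prove that the factor $\kappa m\log m$, including its linear growth in $\kappa$, cannot be reduced by any estimator.

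The existing theory of $C_p$ covers ordered families of linear smoothers (Li [13], Kneip [12]), finite families of linear smoothers (Cauchois *et al.* [7]), and finite families of Lipschitz estimators (Bellec and Zhang [4]). Placing each weight on a grid and applying such results gives a remainder of order at least $m^2$. This exceeds the risk of least squares once $m>k$.

The closest results on learning relations among many tasks are those of Blanchard *et al.* [6]. They estimate mean vectors by data-dependent convex combinations, and their bounds involve the distances between the means being combined. In covariance estimation, Soloff *et al.* [16] showed that sign constraints alone can make a logarithmic sample size sufficient. Inequality (4) is a phenomenon of that kind. Its benchmark is the smallest realized loss, and the regression designs may differ from vertex to vertex.

Section 2 collects the lemmas on which the argument rests. Section 3 gives the results on degrees of freedom, the oracle inequality and the lower bound. Section 4 shows that replacing $\nu$ by a count of coefficients can increase the risk by an unbounded factor. Section 5 concludes, and all proofs are in the Appendix.

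## 2 Preliminaries

For a pair $e=\{j,\ell\}$ with $j<\ell$, let $b_e\in\mathbb R^m$ have entries $1$ at $j$, $-1$ at $\ell$, and $0$ elsewhere. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the positive semi-definite order.

Let $\hat\beta$ minimize (2), and let $\hat t$ be the number of distinct vectors among $\hat\beta_1,\dots,\hat\beta_m$. Let $\Pi_0$ be the corresponding $m\times\hat t$ membership matrix, and put $\Pi=\Pi_0\otimes I_k$. If $\hat\beta_j\ne\hat\beta_\ell$, let $\omega_e$ be the unit vector along $\hat\beta_j-\hat\beta_\ell$. Then

$$\nu(W)=k_G+\operatorname{tr}\big[\Pi'A\Pi\{\Pi'(A+\Theta)\Pi\}^{-1}\big],\qquad
\Theta=\sum_{e:\,\hat\beta_j\neq\hat\beta_\ell}\frac{w_e}{\|\hat\beta_j-\hat\beta_\ell\|}\,b_eb_e'\otimes(I_k-\omega_e\omega_e').\tag{5}$$

This is the quantity $\nu^{(2)}$ of [11], because their matrices $M_{11}$ and $\lambda L$ equal $\{\Pi'(A+\Theta)\Pi\}^{-1}$ and $\Pi'\Theta\Pi$.

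Rescaling $y$, $X$ and $W$ changes none of our statements. In this section and the Appendix we therefore assume

$$\sigma=1,\qquad I_p\preceq A\preceq\kappa I_p.$$

The matrix $U=(I_n-P_Z)XA^{-1/2}$ has orthonormal columns. Put

$$\theta=A^{1/2}\beta^*,\qquad g=U'\varepsilon\sim N_p(0,I_p),\qquad z=U'y=\theta+g,\qquad \hat z_W=A^{1/2}\hat\beta .$$

Minimizing over $\gamma$ turns the first term of (2) into $\frac12\|z-A^{1/2}\beta\|^2$ plus a constant. Moreover,

$$\|y-\hat y_W\|^2=Ns^2+\|z-\hat z_W\|^2,\qquad \mathcal L(W)=\|\hat z_W-\theta\|^2.\tag{6}$$

For a vector $c=(c_e)$ of non-negative numbers, called conductances, define

$$L_c=\sum_ec_eb_eb_e',\qquad K_c=L_c\otimes I_k,\qquad H_c=A^{1/2}(A+K_c)^{-1}A^{1/2}.$$

Thus $L_c$ is a graph Laplacian, and $A^{-1/2}H_cz$ minimizes $\|z-A^{1/2}\beta\|^2+\sum_ec_e\|\beta_j-\beta_\ell\|^2$. We also allow $c_e=\infty$, which imposes $\beta_j=\beta_\ell$. The resulting $H_c$ is a limit of matrices with finite conductances. In all cases $0\preceq H_c\preceq I_p$, and $H_0=I_p$.

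The first lemma combines the standard representation of a group penalty as a reweighted ridge penalty with a comparison of degrees of freedom (see Appendix A.1).

**Lemma 1.** Fix $y$.

(1) For every $W\in\mathcal W$ there is $c$ such that $\hat z_W=H_cz$ and $0\le\nu(W)-k_G-\operatorname{tr}H_c\le m-1$.

(2) For every $c$ there is $W\in\mathcal W$ such that $\hat z_W=H_cz$.

The main difficulty is the bias $(I_p-H_c)\theta$. It can be small through cancellation among many large terms, and $c$ might then be adjusted to align it with the noise. To control it, consider the cone

$$\mathcal T=\{K_c\beta^*:\ 0\le c_e<\infty\text{ for all }e\},\qquad \mathcal T_1=\{v\in\mathcal T:\|v\|\le1\}.$$

Its dual is the cone of expansive motions of the points $\beta_j^*$ (Rote *et al.* [15]). Although $\mathcal T$ has $m(m-1)/2$ generators, its statistical dimension is small for every configuration (see Appendix A.2).

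**Lemma 2.** For every $k$ and every $\beta^*$,

$$E\Big[\Big(\sup_{v\in\mathcal T_1}g'v\Big)^2\Big]\le2m\log m .$$

If $A=I_p$, the bias belongs to $\mathcal T$. For general designs we use the following substitute, which is the only source of the factor $\kappa$ (see Appendix A.3).

**Lemma 3.** Put $B_1=A^{-1/2}$ and $B_2=\kappa^{-1/2}A^{1/2}$, so that $\|B_1\|,\|B_2\|\le1$. Let $c$ be finite and $u=(I_p-H_c)\theta$. Then there is $v\in\mathcal T$ such that

$$u=H_cB_1v+(I_p-H_c)B_2v,\qquad\|v\|\le2\sqrt\kappa\,\|u\|.$$

It remains to control the matrices $H_c$. Every Laplacian is spectrally close to one with $O(m)$ edges (Batson *et al.* [3]). We need the stronger fact that it is an exact average of such Laplacians. This follows from the solution of the Kadison–Singer problem by Marcus *et al.* [14], through repeated halving as in Friedland and Youssef [9] (see Appendix A.4).

**Lemma 4.** There is a finite set $\mathcal G$ of matrices $G\succeq A$, with $\log|\mathcal G|\le C\Lambda$, that has the following property. For every finite $c$ there is a random element $G$ of $\mathcal G$ whose mean $\bar G$ satisfies

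$$\tfrac45\bar G\preceq G\preceq\tfrac65\bar G\ \text{ always},\qquad\|A^{1/2}\bar G^{-1}A^{1/2}-H_c\|\le1/p .$$

Expanding $\bar G^{-1}$ in a Neumann series and using an independent copy of $G$ in each factor gives the next lemma (see Appendix A.5).

**Lemma 5.** There is a random variable $\tau\ge0$, with $P(\tau>x)\le3e^{-x}$ for all $x\ge0$, such that the following holds almost surely. For all conductance vectors $c_1,c_2$, the matrix $J=H_{c_1}H_{c_2}$ satisfies

$$|g'Jg-\operatorname{tr}J|\le C\big\{\sqrt{\Lambda+\tau}\,\|H_{c_1}\|_F+\Lambda+\tau\big\},\tag{7}$$

$$\sup_{v\in\mathcal T_1}|g'JB_iv|\le C\sqrt{\Lambda+\tau}\qquad(i=1,2).\tag{8}$$

Since $H_0=I_p$, this covers $J=I_p$, $J=H_c$ and $J=H_c^2$.

## 3 Main result

With $\tau$ as in Lemma 5, define

$$\rho_0^2=\kappa(\Lambda+\tau),\qquad\rho^2=\rho_0^2+p\,(s^2/\sigma^2-1)^2 .$$

Then $E[\rho_0^2]\le C\kappa\Lambda$ and $E[\rho^2]\le C\kappa\Lambda+2p/N$.

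### 3.1 Generalized degrees of freedom for arbitrary data-dependent weights

For a measurable rule $y\mapsto W(y)\in\mathcal W$, the true degrees of freedom are

$$\mathrm{df}=\sigma^{-2}\sum_{i=1}^n\mathrm{Cov}\big(y_i,(\hat y_{W(y)})_i\big).$$

The rule may be discontinuous, as it is for nearest-neighbour weights, in which case Stein's identity need not apply. The following theorem shows that $\nu$ remains accurate (see Appendix B.1).

**Theorem 1.** Under model (1), almost surely, every $W\in\mathcal W$ satisfies

$$\big|\sigma^{-2}\varepsilon'(I_n-P_Z)(\hat y_W-\mu)+k_G-\nu(W)\big|\le C\big\{\rho_0\sqrt{\mathcal L(W)}+\rho_0^2\big\}.\tag{9}$$

Consequently, every measurable rule $W(y)$ satisfies

$$\big|\mathrm{df}-E[\nu(W(y))]\big|\le C\Big\{\sqrt{\kappa\Lambda\,E[\mathcal L(W(y))]}+\kappa\Lambda\Big\}.\tag{10}$$

Suppose that $m$ and $\kappa$ are bounded and the risk is $O(k)$. Then the right-hand side of (10) is $O(\sqrt{k\log\log k})$ as $k\to\infty$, whereas $\nu\ge k$. This accounts for the small effect of the weight correction at large $k$ observed in [11], and it does so for all weighting rules at once.

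### 3.2 Oracle inequality for the $C_p$ criterion

Because (9) holds simultaneously for all $W$, it applies to weights selected by (3) (see Appendix B.2).

**Theorem 2.** Under model (1), let $\mathcal W_0$ be any non-empty subset of $\mathcal W$, possibly depending on $y$. Suppose that $\hat W\in\mathcal W_0$ and $C_p(\hat W)\le\inf_{W\in\mathcal W_0}C_p(W)+1$. Then, almost surely,

$$\sqrt{\mathcal L(\hat W)}\le\inf_{W\in\mathcal W_0}\sqrt{\mathcal L(W)}+C\rho .\tag{11}$$

In particular, if $\mathcal W_0=\mathcal W$ and $\hat W$ is measurable, then for every $0<\eta\le1$,

$$E[\mathcal L(\hat W)]\le(1+\eta)\,E\Big[\inf_{W\in\mathcal W}\mathcal L(W)\Big]+\frac C\eta\Big(\kappa\Lambda+\frac pN\Big).\tag{12}$$

The set $\mathcal W_0$ may consist of all weights on a prescribed graph, all adaptive Lasso weights, or all matrices visited by a search algorithm. When $\mathcal W_0=\mathcal W$, Lemma 1(2) shows that the benchmark includes every Laplacian ridge fit and the least squares fit under every partition of the vertices.

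### 3.3 Necessity of the condition $k_L\gg\kappa\log m$

The next theorem shows that the dependence on the design is real. It already appears when the vertices differ only in how much information they carry (see Appendix B.3).

**Theorem 3.** There are absolute constants $a_0,a_1>0$ and $m_0$ with the following property. Let $m\ge m_0$, $1\le k\le\sqrt m$, $\kappa\ge1$ and $k_G=0$. Suppose that $X_j'X_j=I_k$ for $j\le\lfloor a_0m\rfloor$ and $X_j'X_j=\kappa I_k$ for the other vertices. Then every estimator $\tilde y$, even one that uses $\sigma^2$, satisfies

$$\sup_{\beta^*}\Big\{\sigma^{-2}E\|\tilde y-\mu\|^2-E\Big[\inf_{W\in\mathcal W}\mathcal L(W)\Big]\Big\}\ge a_1\,m\min\{k,\ \kappa\log m\}.\tag{13}$$

The competitor used in the proof is a smoother $H_c$ whose conductances are independent of the noise. The lower bound therefore does not rely on choosing weights in hindsight.

For an estimator $\tilde y$, let $\Delta(\tilde y)$ be the left-hand side of (13), maximized over all designs with condition number at most $\kappa$ and divided by the least squares risk $mk$. Theorems 2 and 3 give the following (see Appendix B.4).

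**Corollary 1.** Let $m\to\infty$ with $k_G=0$ and $k\le\sqrt m$, where $k$ and $\kappa$ may depend on $m$. Let $\hat W$ be as in (12).

(1) If $k/(\kappa\log m)\to\infty$, then $\Delta(\hat y_{\hat W})\to0$.

(2) Otherwise, $\limsup\Delta(\tilde y)>0$ for every sequence of estimators.

In this range, the $C_p$ criterion attains the performance of the best weights whenever any method can. For example, bounded $\kappa$, $k\asymp(\log m)^2$ and $n_j=2k$ suffice. About $m^2/2$ weights are then selected from only $O(m\log^2m)$ observations.

## 4 Comparison with the number of distinct coefficients

A common substitute for $\nu(W)$ is $\nu^{(1)}(W)=\hat tk+k_G$. Theorem 2 fails for it, as a linear trend in the coefficients shows (see Appendix B.5).

**Proposition 1.** Let $k_G=0$, $\sigma=1$, $X_j'X_j=I_k$ and $\beta_j^*=j\mathbf 1_k$, where $\mathbf 1_k$ is the vector of ones. Let $\hat W$ be as in (12), and let $\hat W^{(1)}$ minimize (3) over $\mathcal W$ with $\nu^{(1)}$ in place of $\nu$. Then

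$$E[\mathcal L(\hat W^{(1)})]\ge\frac{mk}8,\qquad E[\mathcal L(\hat W)]\le C\big(m^{3/4}k+\Lambda\big).$$

The ratio of the two risks tends to infinity when $m\to\infty$ and $k/\log m\to\infty$. The proof shows that no rule for selecting a partition and refitting by least squares has risk below $mk/8$ here. Thus the benchmark in Theorem 2 can be of smaller order than that of the best clustering. The criterion attains it without being told the ordering of the vertices.

## 5 Conclusion

The generalized degrees of freedom of Network Lasso can be used to select the whole weight matrix. For Gaussian errors and full-rank designs, the $C_p$ criterion satisfies an oracle inequality for all true coefficients, with remainder of order $\kappa\Lambda+p/N$. For $k_L\le\sqrt m$, the condition $k_L/(\kappa\log m)\to\infty$ is necessary and sufficient for matching the best weights in the sense of Corollary 1.

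Several questions remain open. We give no efficient algorithm for the global minimum of (3), although Theorem 2 applies to whatever candidates an algorithm examines. For $\kappa\log m\ll k\le\sqrt m$, our bounds place the minimax excess risk between the orders $m\kappa\log m$ and $m\sqrt{k\kappa\log m}$, so they match only at and below the threshold. Finally, the results concern prediction and make no claim about recovering the true clusters.

## A Proofs of the lemmas in Section 2

### A.1 Proof of Lemma 1

(1) Put $c_e=w_e/\|\hat\beta_j-\hat\beta_\ell\|$ if $\hat\beta_j\ne\hat\beta_\ell$, and $c_e=\infty$ otherwise. On the range of $\Pi$, the Network Lasso objective is differentiable at $\hat\beta$, with gradient zero. This gradient is half that of the quadratic objective defining $H_c$. Hence $\hat z_W=H_cz$.

Let $\bar b_e=\Pi_0'b_e$. With sums running over the pairs for which $c_e<\infty$, put

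$$\bar A=\Pi'A\Pi,\qquad\bar L=\sum_ec_e\bar b_e\bar b_e',\qquad\bar Q=\sum_ec_e\bar b_e\bar b_e'\otimes\omega_e\omega_e',\qquad S=\bar A+\bar L\otimes I_k .$$

Let $B=S^{-1/2}\bar AS^{-1/2}$ and $T=S^{-1/2}\bar QS^{-1/2}$. Since $0\preceq\bar Q\preceq\bar L\otimes I_k$, we have $T\succeq0$ and $0\prec B\preceq I-T$. Also $\operatorname{tr}H_c=\operatorname{tr}B$ and $\nu(W)-k_G=\operatorname{tr}\{B(I-T)^{-1}\}$. Therefore

$$\nu(W)-k_G-\operatorname{tr}H_c=\operatorname{tr}\{BT(I-T)^{-1}\}\in[0,\operatorname{tr}T].$$

If $0<c_e<\infty$, the vector $\bar b_e\otimes\omega_e$ lies in the range of $\bar L\otimes I_k$, and $\bar L\otimes I_k\preceq S$. Writing $\bar L^+$ for the Moore–Penrose inverse, we obtain

$$\operatorname{tr}T=\sum_ec_e(\bar b_e\otimes\omega_e)'S^{-1}(\bar b_e\otimes\omega_e)\le\sum_ec_e\bar b_e'\bar L^+\bar b_e=\operatorname{rank}\bar L\le m-1 .$$

(2) The vector $\beta=A^{-1/2}H_cz$ satisfies $A^{1/2}z-A\beta=\sum_eb_e\otimes f_e$. Here $f_e=c_e(\beta_j-\beta_\ell)$ if $c_e<\infty$, and $f_e$ is a Lagrange multiplier for $\beta_j=\beta_\ell$ if $c_e=\infty$. Put $w_e=\|f_e\|$. In both cases $f_e$ is a subgradient of $w_e\|\cdot\|$ at $\beta_j-\beta_\ell$, so $\beta$ satisfies the optimality condition of Network Lasso. ∎

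### A.2 Proof of Lemma 2

Let $x_1,\dots,x_t\in\mathbb R^k$ be the distinct vectors among the $\beta_j^*$, and let $\phi$ be the standard Gaussian measure on $\mathbb R^k$. For $\psi\in\mathbb R^t$, define the closed convex cells

$$\mathcal C_a=\{h\in\mathbb R^k:\ h'x_a-\psi_a\ge h'x_b-\psi_b\text{ for all }b\}\qquad(a=1,\dots,t).$$

We can choose $\psi$ so that $\phi(\mathcal C_a)=1/t$ for every $a$. This is the semi-discrete optimal transport construction of Aurenhammer *et al.* [2], and we recall the argument. The convex function

$$F(\psi)=\int\max_a(h'x_a-\psi_a)\,\phi(dh)+\frac1t\sum_a\psi_a$$

is invariant under adding a constant to all $\psi_a$. By Jensen's inequality, it is at least $t^{-1}\sum_a\psi_a-\min_a\psi_a$. It therefore attains its minimum. Ties in the maximum have measure zero, so $\partial F/\partial\psi_a=1/t-\phi(\mathcal C_a)$, and a minimizer has the required property.

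Split $g$ into blocks $g_1,\dots,g_m\in\mathbb R^k$. Let $h_j$ be the point nearest to $g_j$ in the cell belonging to $\beta_j^*$, and let $h$ be the stacked vector. Adding the defining inequalities of two cells gives

$$(h_j-h_\ell)'(\beta_j^*-\beta_\ell^*)\ge0\qquad\text{for all }j,\ell .$$

Hence $h'v\ge0$ for every $v\in\mathcal T$. It follows that

$$0\le\sup_{v\in\mathcal T_1}(-g)'v\le\sup_{v\in\mathcal T_1}(h-g)'v\le\|h-g\| .$$

Talagrand's inequality [17] states that the squared quadratic Wasserstein distance between a probability measure $Q$ and $\phi$ is at most $2\,\mathrm{KL}(Q\,\|\,\phi)$. Take $Q=\phi(\cdot\mid\mathcal C_a)$, for which the divergence is $\log t$. Any coupling of $\phi$ with $Q$ moves a point at least its distance to $\mathcal C_a$. Thus $E\|h_j-g_j\|^2\le2\log t\le2\log m$. Summing over $j$ and using the symmetry of $g$ proves the lemma. ∎

### A.3 Proof of Lemma 3

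For $S\succ0$ and $K\succeq0$, let $S:K=S(S+K)^{-1}K$ be the parallel sum (Anderson and Duffin [1]). It equals $(S^{-1}+K^{-1})^{-1}$ when $K$ is invertible. By continuity in $K$, the following identities hold for all $S,T\succ0$ and $K\succeq0$:

$$S:K-T:K=(S:K)(T^{-1}-S^{-1})(T:K),\qquad S:(T:K)=(S:T):K.\tag{14}$$

Also, $A:K_c=A^{1/2}(I_p-H_c)A^{1/2}$.

For $\alpha>0$, the matrix $(I_m+L_c/\alpha)^{-1}$ is symmetric and has row sums one. Its entries are non-negative, because it is the inverse of a positive definite matrix with non-positive off-diagonal entries. Hence there is a finite conductance vector $c(\alpha)$ such that

$$(\alpha I_p):K_c=\alpha\{I_m-(I_m+L_c/\alpha)^{-1}\}\otimes I_k=K_{c(\alpha)},\qquad0\preceq K_{c(\alpha)}\preceq\alpha I_p.\tag{15}$$

Take $\alpha=\sqrt\kappa$ and $v=K_{c(\alpha)}\beta^*\in\mathcal T$. Note that $(A:K_c)\beta^*=A^{1/2}u$. Apply the first identity in (14) to $\beta^*$, with $S=A$ and $T=\alpha I_p$, and multiply by $A^{-1/2}$. This gives

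$$u=A^{-1/2}v+(I_p-H_c)(\alpha^{-1}A^{1/2}-A^{-1/2})v=H_cB_1v+(I_p-H_c)B_2v .$$

Now exchange $S$ and $T$, and put $\Gamma=K_{c(\alpha)}/\alpha$. We obtain

$$v=(I_p-\Gamma)A^{1/2}u+\alpha\Gamma A^{-1/2}u .$$

Since $0\preceq\Gamma\preceq I_p$, this implies $\|v\|\le(\sqrt\kappa+\alpha)\|u\|=2\sqrt\kappa\|u\|$. ∎

### A.4 Proof of Lemma 4

*Step 1: bounding the conductances.* Let $\tilde c=c(\kappa p)$ in the notation of (15), and put $L=L_{\tilde c}$. By the second identity in (14), $A:K_{\tilde c}=T:K_c$, where $T^{-1}=A^{-1}+(\kappa p)^{-1}I_p$. The first identity then gives

$$H_{\tilde c}-H_c=(\kappa p)^{-1}(I_p-H_c)A(I_p-H_{\tilde c}).$$

Thus $\|H_{\tilde c}-H_c\|\le1/p$. Moreover, $L\preceq\kappa pI_m$. We shall construct $G$ with mean $\bar G=A+K_{\tilde c}$.

*Step 2: sparsification without bias.* We use [14, Corollary 1.5] with two parts. It states that if $\sum_iu_iu_i'=I$ and $\|u_i\|^2\le\delta$, then the indices can be split into sets $S_1,S_2$ such that

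$$\Big\|\sum_{i\in S_a}u_iu_i'\Big\|\le(2^{-1/2}+\sqrt\delta)^2\qquad(a=1,2).$$

The two sums add up to $I$. For $\delta\le1/4$, it follows that

$$\Big\|2\sum_{i\in S_a}u_iu_i'-I\Big\|\le2\sqrt{2\delta}+2\delta\le4\sqrt\delta.\tag{16}$$

If $L=0$, take $G=A$. Otherwise, work on the range of $L$. The vectors $v_e=\tilde c_e^{1/2}(L^+)^{1/2}b_e$, for $\tilde c_e>0$, satisfy $\sum_ev_ev_e'=I$ there. Choose an integer $q\ge17$ with $2^q\|v_e\|^2\ge1$ for all these pairs. Replace $v_e$ by $r_e=\lceil2^q\|v_e\|^2\rceil$ copies of $v_e/\sqrt{r_e}$. Every copy has squared norm in $[2^{-q-1},2^{-q}]$.

We split the collection of copies repeatedly, obtaining $2^i$ sets at level $i$. For a set $S$ at level $i$, put $T_S=2^i\sum_{v\in S}vv'$. Suppose that $\|T_S-I\|\le1/12$ and $i\le q-17$. Apply (16) to the vectors $2^{i/2}T_S^{-1/2}v$, with $\delta=2^{i+1-q}$. Each of the two resulting sets satisfies

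$$\|T_{S_a}-T_S\|\le5\cdot2^{(i+1-q)/2}.$$

The sum of these bounds over $0\le i\le q-17$ is at most $5\cdot2^{-8}/(1-2^{-1/2})<1/12$. By induction, every set $S$ at level $q-16$ has $\|T_S-I\|\le1/12$. Taking traces gives $|S|\le2^{18}m$.

Choose one of these sets uniformly at random. Let $c_e^\dagger$ be $2^{q-16}\tilde c_e$ times the fraction of the copies of $v_e$ that it contains. Then $c^\dagger$ has mean $\tilde c$, has at most $2^{18}m$ non-zero entries, and satisfies

$$\tfrac{11}{12}L\preceq L_{c^\dagger}\preceq\tfrac{13}{12}L .$$

In particular, its entries are at most $2\kappa p$.

*Step 3: rounding.* Consider the grid consisting of $0$ and the points $(5m)^{-1}(13/12)^i$, $i\ge0$, up to the first point exceeding $2\kappa p$. Round each entry of $c^\dagger$ at random to a neighbouring grid point, preserving its mean, and call the result $c^\ddagger$. Zero entries remain zero, and

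$$|c_e^\ddagger-c_e^\dagger|\le\frac{c_e^\dagger}{12}+\frac1{5m}.$$

Since $\sum_eb_eb_e'\preceq mI_m$, we have

$$\pm(L_{c^\ddagger}-L)\preceq\Big(\frac1{12}+\frac{13}{144}\Big)L+\frac15I_m\preceq\frac15(L+I_m).$$

As $A\succeq I_p$, the matrix $G=A+K_{c^\ddagger}$ has the required properties.

Let $\mathcal G$ consist of all matrices $A+K_c$ for which $c$ takes values in the grid and has at most $2^{18}m$ non-zero entries. The grid has at most $C\log(\kappa pm)$ points. Hence $|\mathcal G|\le\{Cm^2\log(\kappa pm)\}^{2^{18}m}$, which gives $\log|\mathcal G|\le C\Lambda$. ∎

### A.5 Proof of Lemma 5

We use the Hanson–Wright inequality, the Sudakov–Fernique inequality and Gaussian concentration (see Vershynin [20]). Fix a matrix $M$ and $t>0$. By the first of these, with probability at least $1-2e^{-t}$,

$$|g'Mg-\operatorname{tr}M|\le C\big(\sqrt t\,\|M\|_F+t\|M\|\big).\tag{17}$$

Lemma 2 gives $E\sup_{v\in\mathcal T_1}|g'v|\le2\sqrt{2m\log m}$. By the other two inequalities, with probability at least $1-2e^{-t}$,

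$$\sup_{v\in\mathcal T_1}|g'MB_iv|\le\|M\|\big(2\sqrt{2m\log m}+\sqrt{2t}\big)\qquad(i=1,2).\tag{18}$$

For $r\ge0$, let $\mathcal M_r$ be the set of matrices

$$QR_1\cdots R_rQ',\qquad Q=A^{1/2}G_0^{-1/2},\qquad R_i=I_p-G_0^{-1/2}G_iG_0^{-1/2},\tag{19}$$

with $G_0,\dots,G_r\in\mathcal G$. It has at most $|\mathcal G|^{r+1}$ elements. Define $\tau$ as the smallest $x\ge0$ satisfying both of the following conditions:

- $\|g\|^2\le2p+3x$.
- For all $r_1,r_2\ge0$, $M_1\in\mathcal M_{r_1}$ and $M_2\in\mathcal M_{r_2}$, inequalities (17) and (18) hold with $M=M_1M_2$ and $t=(r_1+r_2+2)(1+\log|\mathcal G|)+x$.

The chi-squared tail bound and a union bound give

$$P(\tau>x)\le\{1+4/(e-1)^2\}e^{-x}\le3e^{-x}.$$

Now fix a realization of $g$ with $\tau<\infty$. For a finite $c$, take $G$ and $\bar G$ from Lemma 4, and put $\tilde H_c=A^{1/2}\bar G^{-1}A^{1/2}$. Let $G_0$ be one possible value of $G$, and let $G_1,G_2,\dots$ be independent copies of $G$. Write $E_\circ$ for expectation over these copies only.

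Since $\frac23G_0\preceq G_i\preceq\frac32G_0$, we have $\|R_i\|\le1/2$. The Neumann series and independence give

$$\tilde H_c=Q(I_p-E_\circ R_1)^{-1}Q'=\sum_{r\ge0}E_\circ[QR_1\cdots R_rQ'].\tag{20}$$

We have $\|Q\|\le1$ and $QQ'\preceq\frac54\tilde H_c$. The Cauchy–Schwarz inequality for traces gives $\|QRQ'\|_F\le\|R\|\,\|QQ'\|_F$ for every matrix $R$. Also $\|\tilde H_c\|_F\le\|H_c\|_F+1$. Thus the matrix inside the $r$-th expectation in (20) belongs to $\mathcal M_r$, has operator norm at most $2^{-r}$, and has Frobenius norm at most $\frac54\,2^{-r}(\|H_c\|_F+1)$.

Multiply the expansions for $c_1$ and $c_2$, using independent copies for the two. Then $\tilde J=\tilde H_{c_1}\tilde H_{c_2}$ is a sum over $r_1,r_2$ of averages of matrices $M=M_1M_2$ satisfying

$$\|M\|\le2^{-r_1-r_2},\qquad\|M\|_F\le\tfrac54\,2^{-r_1-r_2}(\|H_{c_1}\|_F+1).$$

Each of them obeys (17) and (18) with $t\le C(r_1+r_2+2)(\Lambda+\tau)$. Averaging and summing proves (7) and (8) for $\tilde J$.

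Finally, $\|J-\tilde J\|\le2/p$. Replacing $\tilde J$ by $J$ changes the left-hand side of (7) by at most $2\|g\|^2/p+2\le C(1+\tau)$. It changes that of (8) by at most $2\|g\|/p\le C\sqrt{1+\tau}$. This proves the lemma for finite conductances, and the general case follows by taking limits. ∎

## B Proofs of the results in Sections 3 and 4

### B.1 Proof of Theorem 1

Fix $W$ and take $c$ from Lemma 1(1). Put

$$H=H_c,\qquad u=(I_p-H)\theta,\qquad D=\|H\|_F+\|u\|,$$

so that $\hat z_W-\theta=Hg-u$. Lemma 3 and (8), with $J=I_p,H,H^2$, give

$$|g'u|+|g'Hu|\le C\rho_0\|u\|.\tag{21}$$

This is obtained first for all finite $c$, and it extends to all $c$ by taking limits. Combining (21) with (7) for $J=H^2$, we get

$$\mathcal L(W)=g'H^2g-2g'Hu+\|u\|^2\ge\tfrac12D^2-C\rho_0D-C\rho_0^2 .$$

Therefore

$$D\le C\big\{\sqrt{\mathcal L(W)}+\rho_0\big\}.\tag{22}$$

By Lemma 1(1), inequality (7) for $J=H$, and (21),

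$$|g'(\hat z_W-\theta)+k_G-\nu(W)|\le|g'Hg-\operatorname{tr}H|+|g'u|+m\le C(\rho_0D+\rho_0^2).$$

Since $g'(\hat z_W-\theta)=\varepsilon'(I_n-P_Z)(\hat y_W-\mu)$, substituting (22) proves (9).

For (10), all moments involved are finite because $\|\hat z_W\|\le\|z\|$. Since $P_Z(\hat y_W-\mu)=P_Z\varepsilon$, we have $\mathrm{df}=k_G+E[g'(\hat z_{W(y)}-\theta)]$. Taking expectations in (9) and applying the Cauchy–Schwarz inequality completes the proof. ∎

### B.2 Proof of Theorem 2

Put $\nu_0=\nu(W)-k_G$ and $V=Ns^2+\|g\|^2+2s^2k_G$. The quantity $V$ does not depend on $W$. By (6),

$$s^2C_p(W)-V-\mathcal L(W)=2\{\nu_0-g'(\hat z_W-\theta)\}+2(s^2-1)\nu_0 .$$

The first term on the right is bounded by Theorem 1. For the second, Lemma 1 gives $0\le\nu_0\le\sqrt p\,(\|H\|_F+\sqrt m)$, and we apply (22). Thus, for all $W$,

$$|s^2C_p(W)-V-\mathcal L(W)|\le C\big\{\rho\sqrt{\mathcal L(W)}+\rho^2\big\}.$$

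Let $a=\sqrt{\mathcal L(\hat W)}$ and $b=\sqrt{\mathcal L(W)}$, where $W\in\mathcal W_0$. Since $\rho\ge1$, we have $s^2\le2\rho^2$. The defining property of $\hat W$ therefore gives

$$a^2\le b^2+C\rho(a+b)+C\rho^2 .$$

If $a+b\le\rho$, then $a\le b+\rho$. Otherwise, dividing by $a+b$ yields $a-b\le2C\rho$. This proves (11). Squaring, using $2xy\le\eta x^2+y^2/\eta$ and taking expectations gives (12). ∎

### B.3 Proof of Theorem 3

Let $v_0\in(0,1)$ be the minimum mean squared error for estimating a uniform random sign observed with independent $N(0,2)$ noise. Put $a_0=v_0/288$, and define

$$m_1=\lfloor a_0m\rfloor,\quad d=\min\{k,\lfloor\tfrac14\log_2m\rfloor\},\quad h=\lfloor\min\{\kappa,k/d\}\rfloor,\quad T=h2^d,\quad q=\Big\lfloor\frac m{2T}\Big\rfloor .$$

For large $m$ we have $d,h\ge1$, $T\le m^{3/4}$, $q\ge m/(4T)$ and $m_12^{-d}\ge k$. Call the first $m_1$ vertices light and the others heavy.

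*The prior.* Divide the first $hd\le k$ coordinates into $h$ blocks of length $d$. A type is a pair $a=(i,\pi)$ with $1\le i\le h$ and $\pi\in\{\pm1\}^d$, so there are $T$ types. Let $x_a\in\mathbb R^k$ equal $h\pi$ on block $i$ and zero elsewhere. For each type $a$, give the coefficient $x_a$ to a group of $q$ heavy vertices. The remaining heavy vertices form one more group, with coefficient zero.

For each light vertex, independently, put $\beta_j^*=\xi_j+\zeta_j$. Here $\xi_j$ has independent uniform signs in its first $hd$ coordinates and zeros elsewhere, and $\zeta_j\sim N_k(0,I_k)$ is independent of $\xi_j$. Write $j\sim(i,\pi)$ if block $i$ of $\xi_j$ equals $\pi$. Each light vertex is then related to exactly $h$ types, and

$$\xi_j=\frac1h\sum_{a:\,j\sim a}x_a.\tag{23}$$

Expectations in the rest of this proof include the prior. Given $y$ and $\xi=(\xi_j)$, the posterior mean $\beta^\circ$ of $\beta^*$ equals $(z_j+\xi_j)/2$ at light vertices and the known coefficient at heavy vertices. Hence every function $\tilde\beta$ of $(y,\xi)$ satisfies

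$$E\|X(\tilde\beta-\beta^*)\|^2=\frac{m_1k}2+E\|A^{1/2}(\tilde\beta-\beta^\circ)\|^2.\tag{24}$$

*An arbitrary estimator.* Projecting onto the range of $X$ does not increase the loss, so we may assume $\tilde y=X\tilde\beta$, where $\tilde\beta$ depends on $y$ only. Each sign in $\xi_j$ is observed only through one coordinate of $z_j=\xi_j+\zeta_j+g_j$. The last term of (24) is therefore at least $m_1hdv_0/4$.

*The competitor.* Join the vertices within each heavy group by infinite conductances. Whenever $j\sim a$, join the light vertex $j$ to one vertex of group $a$ with conductance $1/h$. Set all other conductances to zero, and let $\beta^c=A^{-1/2}H_cz$. By Lemma 1(2), $\inf_W\mathcal L(W)\le\|X(\beta^c-\beta^*)\|^2$.

Contract each heavy group to one vertex. Let $\bar A$ and $\bar K$ be the resulting Gram and penalty matrices, and regard $\beta^c$ and $\beta^\circ$ as vectors on the contracted graph. Define $r=(\bar A+\bar K)(\beta^c-\beta^\circ)$. Since $\bar A^{1/2}(\bar A+\bar K)^{-1}\bar A^{1/2}$ has norm at most one,

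$$\|\bar A^{1/2}(\beta^c-\beta^\circ)\|^2\le\|\bar A^{-1/2}r\|^2.$$

The normal equations and (23) show that $r$ vanishes at the light vertices. The group with coefficient zero contributes $k$ to $E\|\bar A^{-1/2}r\|^2$. For a group of type $a$,

$$r_a=\sqrt{q\kappa}\,\bar g_a-\frac1h\sum_{j\le m_1}V_{ja},\qquad V_{ja}=\mathbf 1\{j\sim a\}\Big(x_a-\xi_j-\frac{\zeta_j+g_j}2\Big),$$

where $\bar g_a\sim N_k(0,I_k)$ is independent of the $V_{ja}$.

For fixed $a$, the $V_{ja}$ are independent and identically distributed. We have $P(j\sim a)=2^{-d}$ and $\|x_a-\xi_j\|\le2h\sqrt d$. Putting $f=m_12^{-d}\ge k$, we find

$$E\Big\|\sum_jV_{ja}\Big\|^2\le4f^2h^2d+f(4h^2d+k)\le9f^2h^2d .$$

Using $q\ge m/(4T)$, $Tf=hm_1$ and $h\le\kappa$, we obtain

$$E\|\bar A^{-1/2}r\|^2\le k(T+1)+\frac{9Tf^2d}{q\kappa}\le2hm^{3/4}+36a_0m_1hd=2hm^{3/4}+\frac{v_0}8m_1hd .$$

*Comparison.* By (24), the prior average of the expression in braces in (13) is at least

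$$\frac{v_0}8m_1hd-2hm^{3/4}.$$

For large $m$ this is at least $v_0m_1hd/16$. Finally, $hd\ge\frac12\min\{k,\kappa d\}$, which is at least an absolute constant times $\min\{k,\kappa\log m\}$. The supremum over $\beta^*$ is at least the prior average, so (13) follows. ∎

### B.4 Proof of Corollary 1

(1) Eventually $\kappa\le k\le\sqrt m$, so $\Lambda\le2m\log m$. Also $N\ge m$, because $k_G=0$ and $n_j>k$. Hence

$$\frac{E[\rho^2]}p\le C\Big(\frac{\kappa\log m}k+\frac1m\Big)\to0 .$$

Taking $W=0$ shows that $\inf_W\mathcal L(W)\le\|g\|^2$. By (11) and the Cauchy–Schwarz inequality, the excess risk is at most $C\sqrt{pE[\rho^2]}+CE[\rho^2]=o(p)$, uniformly in the design and in $\beta^*$.

(2) Along a subsequence, $k/(\kappa\log m)$ is bounded. Dividing (13) by $mk$ gives the claim. ∎

### B.5 Proof of Proposition 1

By Lemma 1(2), the least squares fit under any partition is a Network Lasso fit. Replacing a fit by the least squares fit under its own partition does not increase $\hat t$. It strictly decreases the residual sum of squares unless the two fits coincide. Hence $\hat W^{(1)}$ gives the least squares fit under some partition.

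For any partition, a singleton $\{j\}$ contributes $\|g_j\|^2$ to the loss of this fit. A block of size $b\ge2$ contributes at least $kb(b^2-1)/12\ge kb/4$, because its coefficients are distinct integer multiples of $\mathbf 1_k$. Therefore

$$\mathcal L(\hat W^{(1)})\ge\sum_{j=1}^m\min\{\|g_j\|^2,k/4\}.$$

The median of $\chi_k^2$ exceeds $k/4$, so the expectation is at least $mk/8$.

For the upper bound, let $L$ be the Laplacian of the path $1,\dots,m$ with unit conductances. Put $h=m^{1/4}$ and $S=(I_m+h^2L)^{-1}$. The eigenvalues of $L$ are $4\sin^2(\pi i/2m)\ge4i^2/m^2$ for $0\le i<m$, and the entries of its unit eigenvectors are at most $\sqrt{2/m}$ in absolute value. Hence

$$\operatorname{tr}S^2\le1+\frac mh\le\frac{2m}h,$$

and every column of $S$ has squared norm at most $4/h$.

The smoother $S\otimes I_k$ has total variance at most $2km/h$. Since $I_m-S=h^2SL$ and $L(1,\dots,m)'=(-1,0,\dots,0,1)'$, its squared bias is at most $16kh^3$. By Lemma 1(2),

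$$E\Big[\inf_{W\in\mathcal W}\mathcal L(W)\Big]\le18\,m^{3/4}k .$$

Applying (12) with $\kappa=\eta=1$ and $p/N\le k$ completes the proof. ∎
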